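# Occupation-Oblivious Pricing of Cloud Jobs: Regret Bounds and a Three-Halves Moment Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cloud provider with $C$ reusable instances quotes lump-sum prices to $n$ users over $T$ time slots, knowing neither budgets nor runtimes. Zhang, Wu, Huang and Li state regret $O((CT\log n)^{2/3}+\sqrt{n\log n})$ against the best fixed price. We sharpen this bound and study how heavy the runtime tail may be. We assume bounded demands, observable arrival times, and a known bound on the $a$-th moment of the runtime. For $a=2$ we obtain regret $O((CT)^{2/3})+\tilde O((CT)^{0.66}+C)$ at every capacity. For polynomial $n$, this is minimax optimal when $\log T\lesssim C\le T^{2-\Omega(1)}$. For $1<a\le2$, polylogarithmic $C$ and polynomial $n$, we obtain regret $\tilde O(T^{\max\{2/3,1/a\}})$ against the optimal dynamic policy. That exponent is optimal for unit demands and $C\gtrsim\log T$. When $a<3/2$, no mechanism attains the earlier bound uniformly, even against a fixed price. Our mechanisms solve dynamic programs and are not polynomial-time.**

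## I. INTRODUCTION

The owner of a training job seldom knows how long it will run, and may prefer to fix its cost in advance. Zhang, Wu, Huang and Li [1] proposed *occupation-oblivious* pricing for such users: the provider quotes one charge and bears the risk of a long run. Write $S=CT$ and scale budgets per instance to at most 1. For one instance type, Theorem 2 of [1] states regret

$$O\big((S\log n)^{2/3}+\sqrt{n\log n}\big)\tag{1}$$

against the best fixed price. It assumes a bound on the mean runtime, and that no demand exceeds $(C\log n)^{2/3}T^{-1/3}$.

Three things limit this guarantee. It is vacuous when users are very numerous. Its demand condition fails even for unit jobs if $C\log n<\sqrt T$. It also takes no account of rare long jobs. This leads to our question:

*What regret is attainable at a given capacity, and which runtime tails allow it?*

Let $D$ be the sum of the possible demand sizes, and suppose that $\mathbb E\tau^a\le M$ for the runtime $\tau$. Below, $c$ is an absolute constant. The notation $\tilde O$ hides powers of $\log(nS)$ and constants depending on $a$, $M$ and the largest demand.

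▷ For $a=2$ and every $n,C,T$, we obtain regret $cD^{1/3}S^{2/3}+\tilde O(S^{0.66}+C)$ against the best fixed price (Theorem 2). The leading term has no logarithm, the term $\sqrt{n\log n}$ is gone, and no condition ties demands to $C$ and $T$. For $C\le S^{0.35}$ the bound holds against the optimal dynamic policy.

▷ For $1<a\le2$, we obtain regret $cD^{1/3}S^{2/3}+\tilde O(CT^{1/a}+S^{1-\beta})$ against the optimal dynamic policy (Theorem 1). Here $\beta=1-1/a$ for $a\le3/2$, and $\beta>1/3$ otherwise. At polylogarithmic capacity and polynomial $n$, any moment above $3/2$ therefore gives regret $O(S^{2/3})$.

▷ We prove lower bounds (Theorem 3). The order $S^{2/3}$ is necessary once capacity is at least a logarithmic multiple of the largest demand. The exponent $1/a$ is necessary against the dynamic policy for unit demands, $1<a<2$ and $C=T^{o(1)}$. For $a<3/2$, bound (1) is unattainable under the conditions of [1]. Thus an assumption beyond the mean cannot be avoided.

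Our results are statistical. We give up the polynomial running time of [1], and we let the provider see arrival times within a slot.

## II. RELATED WORK

**Posted prices.** Kleinberg and Leighton [2] showed that regret of order $n^{2/3}$ is unavoidable with unlimited supply. Babaioff *et al.* [3] obtained $O((k\log n)^{2/3})$ with $k$ non-reusable items, by capping an optimistic demand estimate at the supply. The mechanism of [1] and our Algorithm 2 both use such a cap.

**Learning with reusable capacity.** Jia, Shi and Shen [4], [5] obtain square-root regret for finite price sets in queueing models, with exponential service in [4]. Chen, Hong and Liu [6] learn congestion-dependent prices from a finite menu in a birth–death queue with known service rates. Weber, Bušić and Zhu [7] learn admission control with known exponential service. Zhang and Cheung [8] allow general bounded durations, and lose a fraction of the optimum that vanishes as capacity grows. We treat continuous prices and unknown unbounded runtimes, and compare with the exact finite-horizon optimum.

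**Heavy tails and borrowed tools.** The rate $T^{1/a}$ is known for heavy-tailed rewards [9], and heavy-tailed costs appear in budgeted bandits [10]. Here the heavy tail also delays feedback and blocks other customers. Optimistic planning follows [12]. Removing a logarithm through a bonus that depends on the sample count is the idea of MOSS [11]. Smoothing convex functions to count their approximations goes back to Dudley [13]. Following a simulated copy of the system is a standard device.

## III. PROBLEM MODEL

Instance types do not interact in [1]. We treat one type; the bounds add over types, each multiplied by its maximum budget per instance.

The $n$ users arrive at independent uniform times in $(0,T]$, which the provider observes. Slot $t$ is $(t-1,t]$. A user has a visible demand $j\in\mathcal J\subseteq\{1,\dots,C\}$ and a private budget $v\in[0,j]$. These pairs are i.i.d. with an unknown law. The provider refuses the user or, if $j$ instances are free, quotes a unit price $p$. The user buys if $pj\le v$.

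Runtimes are i.i.d. positive integers, independent of everything else. A job admitted in slot $t$ keeps its instances through slot $t+\tau-1$. The provider knows $n,T,C,\mathcal J$, and numbers $a\in(1,2]$ and $M$ with $\mathbb E\tau^a\le M$.

$\mathrm{Reg}^{\rm st}$ is the expected regret against the best single price quoted to every user who fits, as in [1]. $\mathrm{Reg}^{\rm dyn}\ge\mathrm{Reg}^{\rm st}$ is the expected regret against the best non-anticipating policy that knows both laws. The *volume* of a set of jobs is its total demand. Any policy sells volume at most $C$ per slot.

TABLE I: Notation

| Symbol | Meaning |
|---|---|
| $d$, $D$ | $\max\mathcal J$, and $\sum_{j\in\mathcal J}j$ |
| $\epsilon$, $m$ | $(D/S)^{1/3}$, and $\epsilon^{-2}$ |
| $\mathcal P$ | multiples of $\epsilon$ in $[0,1]$ |
| $q_{jp}$ | probability that a user has demand $j$ and accepts $p$ |
| $G(u)$ | $\mathbb P(\tau>u)$ |
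| $\Gamma$ | a large constant times $\log(nS)$ |
| $r$, $q_0$ | $(n-\Gamma\sqrt n)/T$, and $C/r$ |
| $\beta$ | $1-\frac1a$ if $a\le\frac32$; $\frac13+\frac{(2a-3)^2}{15}$ otherwise |

In Sections III–V, $O(\cdot)$ may depend on $a,M,d$. Regret never exceeds $\min\{S,dn\}$, so we may assume that $S$ and $n$ exceed any fixed power of $\Gamma$. "With high probability" (w.h.p.) means with failure probability at most $(nS)^{-10}$. We stop the analysis at the first such failure, at expected cost $O(1)$.

**Lemma 1.** *A policy for Poisson arrivals of rate $r$ can be run on the $n$ users w.h.p., without knowing the laws. Conversely, given the laws, any policy for $n$ users can be imitated under these Poisson arrivals. The imitation makes a subset of the same sales and loses expected volume $C+\tilde O(\sqrt S)$.*

*Proof.* For the first claim, draw $N\sim\mathrm{Poisson}(rT)$. W.h.p. $N\le n$, and we attend to a uniformly random set of $N$ users.

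For the second, the $n$ arrivals have intensity $r_t=(n-N_{t-})/(T-t)$, where $N_t$ counts them. Generate this process by keeping each Poisson arrival with probability $\min\{1,r_t/r\}$ and adding simulated users at rate $(r_t-r)_+$. A sale at time $t$ is simulated with conditional probability $(1-r/r_t)_+$. The loss in slot $t<T$ is therefore at most $\min\{d,C/r\}\psi_t$, where $\psi_t=\mathbb E\sup_{u\le t}(r_u-r)_+$.

The process $r_t$ is a martingale with variance at most $n/(T(T-t))$. Doob's inequality gives $\sum_{t<T}\psi_t=\tilde O(\sqrt n)$. The last slot loses at most $C$. □

From now on, arrivals in the upper bounds are Poisson.

## IV. PRICING MECHANISMS

### A. Design Rationale

We need three ingredients: demand estimates whose errors scale with sales, a runtime estimate that respects delayed feedback, and a plan that is rarely recomputed.

**Demand.** An *arm* is a pair $(j,p)\in\mathcal J\times\mathcal P$. Before each arrival we choose at most one price for each demand. The arrival is a *trial* of every chosen arm. The outcomes of an arm's trials are i.i.d. Bernoulli with mean $q=q_{jp}$. If its first $t$ trials give $s_t$ sales, its index is

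$$I_0=1,\qquad I_t=\min\Big\{I_{t-1},\ \frac{s_t+(ms_t)^{1/4}+m^{1/3}}t\Big\}.$$

**Lemma 2.** *Let $\zeta=\max_{t\le n}(1-I_t/q)_+$, with $\zeta=0$ if $q=0$. Then $\mathbb E\zeta\le c\epsilon$, and $\zeta=\tilde O(\epsilon)$ w.h.p. For any policy, with $I$ the index just before a trial,*

$$\mathrm{Bon}:=\mathbb E\sum_{\rm trials}j(I-q)_+\le c\epsilon S+\tilde O(S^{3/5}).$$

*Proof.* Put $x=qt$ and $s=s_t$. We claim that

$$\big(x-s-(ms)^{1/4}-m^{1/3}\big)_+\le4\big(x-s-\tfrac14(mx)^{1/4}\big)_+.\tag2$$

This is clear if $s\ge x/2$. The left side vanishes unless $x>m^{1/3}$. If $x>m^{1/3}$ and $s<x/2$, the right side is at least $x$.

For $x\ge1$ we have $\mathbb E(x-s)^4\le4x^2$. Apply Doob's inequality on each range $2^i\le x<2^{i+1}$. If $2^i\le m$, use (2) and $(Z-b)_+\le Z^4/b^3$: the range contributes at most $c2^{i/4}m^{-3/4}$ to $\mathbb E\zeta$. Otherwise it contributes at most $c2^{-i/2}$. The sum is at most $c\epsilon$.

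W.h.p., $x-s\le\sqrt{\Gamma x}$ for all $t\le n$. The right side of (2) then vanishes for $x\le m/(256\Gamma^2)$, and is $\tilde O(\epsilon)x$ for larger $x$.

For $x\le m$, we have $\mathbb E(I_t-q)_+\le(\sqrt x+(mx)^{1/4}+m^{1/3})/t$. These terms sum to at most $c/\epsilon+\tilde O(\epsilon^{-2/3})$. For $x>m$, the AM–GM inequality gives $I_t\le(1+\epsilon)s/t+2\epsilon q$. Hence

$$\mathbb E(I_t-(1+5\epsilon)q)_+\le2\,\mathbb E(s/t-q-\epsilon q)_+\le 8/(\epsilon^3qt^2),$$

and these terms sum to at most $c/\epsilon$. Finally, $\mathbb E\sum_{\rm trials}jq\le S$, there are at most $2/\epsilon$ prices, and $D/\epsilon^2=\epsilon S$. □

An arm is *$\delta$-calibrated* once it has $\Gamma\delta^{-2}$ sales or $\Gamma\delta^{-2}/q_0$ trials. Chernoff's bound then supplies numbers in $[0,1]$ that satisfy, w.h.p.,

$$\underline q\le q\le\bar q\le\underline q+c\delta(\underline q+q_0).\tag3$$

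**Runtimes.** Let $\mathrm{err}(i)=i^{-\beta}+\min\{1,C/i\}^{a-1}$ and $\mathrm{err}(0)=1$. Then

$$\sum_{i\le S}\mathrm{err}(i)=\tilde O(S^{1-\beta}+CT^{2-a}).\tag4$$

The *hazard* of a runtime at age $u$ is the probability that it equals $u$, given that it is at least $u$. Beyond the support we set the hazard to 1.

**Lemma 3.** *Suppose that $i$ jobs were admitted before the current slot. We can compute a map $\phi$ with $\phi(u)\ge u$, and the law of a bounded runtime $\hat\tau\ge1$, such that w.h.p.:*

*(a) $\hat\tau$ is stochastically at most $\tau$;*

*(b) the hazard of $\hat\tau$ is at least that of $\phi(\tau)$ at every age that $\phi(\tau)$ can reach;*

*(c) $\mathbb E\phi(\tau)-\mathbb E\hat\tau=\tilde O(\mathrm{err}(i))$.*

*Proof.* For $i=0$, take $\hat\tau=1$ and $\phi$ the identity. Otherwise use the first $N=\lceil i/2\rceil$ jobs, and put $\ell=\max\{1,\lfloor i/(2C)\rfloor\}$. At most $C$ jobs start per slot, so for every $u<\ell$ we know the number $k(u)$ of these $N$ runtimes that exceed $u$.

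*Construction.* Let $u^*$ be the least $u\ge1$ with $u=\ell$ or $k(u)\le\Gamma$. Let $u_0=\lceil N^{(2a-3)_+/5}\rceil$. Call an integer $b\ge0$ a *checkpoint* if $b\le u_0$, or $b\ge u^*$, or $\lceil k(b)^{1/3}\rceil<\lceil k(b-1)^{1/3}\rceil$. Let $\phi(u)$ and $u^-$ be the nearest checkpoints at or above $u$ and at or below $u$, respectively. Thus $\mathbb P(\phi(\tau)>u)=G(u^-)$.

For consecutive checkpoints $b'<b<u^*$, and for $u<u^*$, define

$$e_b=\Gamma\Big(\sqrt{\tfrac1{k(b)}-\tfrac1{k(b')}}+\tfrac1{k(b)}\Big),\qquad Q(u)=\sum_{0<b\le u}e_b,\qquad\rho(u)=\frac{\Gamma\,\mathbb 1\{u>u_0\}}{k(u)^{1/3}}.$$

Set $\mathbb P(\hat\tau>u)=k(u^-)N^{-1}e^{-Q(u)-\rho(u)}$ for $u<u^*$, and zero afterwards.

*Validity.* W.h.p., every interval $A$ containing $k_A$ samples satisfies $|N\mathbb P(\tau\in A)-k_A|\le\sqrt{\Gamma_0k_A}+\Gamma_0$, where $\Gamma_0$ is a small constant multiple of $\Gamma$. Take $A=(b',b]$. In

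$$\log\frac{G(b')}{G(b)}=\log\Big(1+\frac{\mathbb P(\tau\in A)}{G(b)}\Big),$$

replace the numerator and then the denominator on the right by their sample values. The total change is at most

$$c\,\frac{\sqrt{\Gamma_0k_A}+\Gamma_0}{k(b')}+c\,\frac{k_A+\Gamma_0}{k(b')}\sqrt{\frac{\Gamma_0}{k(b)}}\le e_b .$$

Therefore $k(u^-)e^{-Q(u)}/(NG(u^-))$ is nonincreasing and lies in $[e^{-2Q(u)},1]$. Since $\rho$ is nondecreasing, (b) follows.

For $u\le u_0$ we have $u^-=u$. For $u_0<u<u^*$, the checkpoint rule gives $\log(k(u^-)/k(u))\le6k(u)^{-1/3}$. Hence $\log(G(u^-)/G(u))$ is at most $\rho(u)$, which proves (a). It is also at most $c$.

*Accuracy.* Among the checkpoints up to $u$, at most $u_0+c2^{s/3}\mathbb 1\{u>u_0\}$ have $k(b)\in[2^s,2^{s+1})$. Their differences $1/k(b)-1/k(b')$ sum to at most $2^{-s}$. Apply Cauchy–Schwarz for each $s$, and use $k(u)\ge NG(u)/2$. This gives

$$G(u^-)-\mathbb P(\hat\tau>u)=\tilde O\Big(\min\big\{G(u),\sqrt{u_0G(u)/N}\big\}+\mathbb 1\{u>u_0\}\min\big\{G(u),G(u)^{2/3}N^{-1/3}\big\}\Big).$$

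If $u^*<\ell$, the same bound holds for $u\ge u^*$, because then $G(u)=O(\Gamma/N)$. If $u^*=\ell$, these ages contribute $O(\ell^{1-a})$ in total.

Now sum over $u$, using $G(u)\le Mu^{-a}$. The first minimum contributes $\tilde O((u_0/N)^{1-1/a})$. The second contributes $\tilde O(N^{1/a-1})$ if $a\le3/2$, and $O(N^{-1/3}u_0^{1-2a/3})$ otherwise. All are $\tilde O(N^{-\beta})$. For the first sum with $a>3/2$, this is the inequality $(2a-3)(4-a^2)\ge0$. □

**Planning.** Estimates $\tilde q$ and a runtime $\hat\tau$ define a *model*. In it, choosing arm $(j,p)$ produces sales at rate $r\tilde q_{jp}$, and runtimes have the law of $\hat\tau$. A state $x$ lists the demands and ages of the running jobs. Let $V_t(x)$ be the optimal revenue from time $t$ to the end of a given block of slots. Within a slot,

$$-\partial_tV_t(x)=r\sum_{j\text{ fits in }x}jH_j,\qquad H_j=\max_p(p-\kappa_j)_+\tilde q_{jp},\qquad\kappa_j=\frac{V_t(x)-V_t(x+j)}j.\tag5$$

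We write $V^0$ for the value of the whole block from the empty state.

### B. Pricing Mechanisms

The following procedure keeps the plan fixed while the prices respond to new data. Estimates may decrease during the block.

**Procedure BLOCK.**

1. Solve the model with the estimates available at the start. Begin with an empty *virtual* state $x$. Jobs admitted earlier are *foreign*.
2. At each time, for each $j$ that fits in $x$, read $\kappa_j,H_j$ from that solution. With the **current** estimates, choose an option attaining
$$-\eta=\max_p\frac{(p-\kappa_j)\tilde q_{jp}-H_j}{\tilde q_{jp}+q_0}.\tag6$$
Refusal is an option with $\tilde q=q=0$. It is chosen whenever $H_j=0$.
3. If $j$ also fits on the real platform, use that option. A sold job stays in $x$ for $\phi(\tau)$ slots. Within the block, its instances are not reused before then.
4. Otherwise refuse demand $j$. Add simulated sales to $x$ at rate $r\tilde q_{jp}$, with runtimes drawn from the law of $\hat\tau$.

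**Algorithm 1 (block length $L\le T$).**

1. Put $\Delta=S^{-1/5}$. Call the multiples of $\epsilon\lceil\Delta/\epsilon\rceil$ in $[0,1]$ *coarse* prices.
2. Offer the coarse arms one at a time, each until it is $\Delta$-calibrated. Then offer price 0 until $S^{3/5}$ jobs have been admitted in all. Make these offers only when $d$ instances are free. Wait for the slot to end.
3. Start fresh indices. Maintain $\tilde q_{jp}=\min\{I_{jp},\bar q_{jp^-}\}$, where $p^-$ is the largest coarse price at most $p$. For coarse $p$, raise $\tilde q_{jp}$ to $\underline q_{jp}$ if it is smaller.
4. Cut the remaining time into blocks of $L$ slots, the last possibly shorter. Run BLOCK on each, with a new runtime estimate from Lemma 3.

At large capacity even these restarts cost too much, so our second mechanism executes at most one plan. It is used for $a=2$. Let $\Gamma'$ be a large fixed power of $\Gamma$, and put

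$$\delta=\epsilon/\Gamma',\qquad\gamma=\Gamma'(C^{-1/2}+\epsilon),\qquad N_1=\delta^{-5/2}+C/\delta.$$

**Algorithm 2.** Set $W(p)=\infty$ for all $p$. Repeat the following after every arrival and at the start of every slot.

1. Put $\lambda_t(p)=r\sum_jjI_{jp}$ and $\Lambda_t=C/\mathbb E\hat\tau$, with $\hat\tau$ from Lemma 3.
2. Call the estimate *ready* if $N_1$ jobs were admitted before this slot. If it is ready, *certify* each uncertified price $p$ whose arms are all $\delta$-calibrated. To do so, set $W(p)=V^0/T$ for the $T$-slot model with the single price $p$, estimates $\bar q_{jp}$, and runtime $\hat\tau$.
3. Choose $p$ maximizing $U_t(p)=\min\{p\lambda_t(p),\,p\Lambda_t,\,W(p)\}$.
4. Put $\nu_t=\min\{\lambda_t(p),(1-\gamma)\Lambda_t\}$. Find $y$ with $\sum_j\min\{rjI_{jp},y\}=\nu_t$. If $d$ instances are free, choose arm $(j,p)$ with probability $\alpha_j=\min\{1,y/(rjI_{jp})\}$ for each $j$.

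The first time step 3 selects a certified price, record that price and its model. Continue the loop until the next multiple of $\lceil1/\delta\rceil$. Then run one BLOCK to the end of the horizon, with the recorded model and its estimates frozen.

**Discussions.** Rule (6) is what permits long blocks. It makes the cost of an outdated plan depend on the movement of one convex function for each demand, rather than on every price separately. The computational cost lies in (5), whose state space can be exponential in $C$.

## V. THEORETICAL ANALYSIS

We first bound the loss in one block, then sum over blocks, and finally analyze Algorithm 2. Let $\mathrm{OPT}(\ell)$ be the optimal revenue in $\ell$ slots from an empty platform. A policy can always pretend that absent jobs are present, so $\mathrm{OPT}$ is subadditive.

### (1) Loss in one block

**Lemma 4.** *Run a policy designed for an empty platform in the presence of foreign jobs, and simulate the sales that do not really fit. The simulated volume is at most $2dZ$, where $Z$ is the number of job-slots used by foreign jobs.*

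*Consequently, adding a job to $x$ lowers $V_t(x)$ by an amount in $[0,2d\hat m]$, where $\hat m$ is its expected number of remaining slots in the model.*

*Proof.* A simulated sale fits virtually but not really. Just before it, the simulated volume present is therefore smaller than the foreign volume. Nothing leaves during a slot. So a slot with $z\ge1$ foreign jobs has simulated volume at most $dz+d\le2dz$.

For the consequence, treat the added job as foreign to get the upper bound, and simulate it to get the lower bound. □

Under any policy, the jobs admitted in the $L$ slots before a fixed time use at most

$$C\sum_{u=1}^L\mathbb E(\tau-u)_+=\tilde O(CL^{2-a})\tag7$$

job-slots after that time, in expectation. For $a=2$ the left side is at most $CM$, whatever $L$ is.

**Lemma 5.** *Suppose that Lemma 3(a) holds and $\tilde q_{jp}\ge(1-\zeta_{jp})q_{jp}$. Fix a policy for $\ell$ slots from an empty platform. Let $x_{jp}$ be its expected number of sales of demand $j$ at prices that round down to $p$. Then $V^0\ge\sum_{j,p}jp\,x_{jp}(1-\zeta_{jp})$.*

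*Proof.* We imitate the policy inside the model. Suppose that it quotes $p'$, with sale probability $q'\le q_{jp}$. Choose $p$ with probability $\min\{1,q'/\tilde q_{jp}\}$, and add simulated sales at rate $r(q'-\tilde q_{jp})_+$. Each sale is then simulated with conditional probability at most $\zeta_{jp}$. Users who do not buy are also simulated.

When a model job ends, draw its quantile from the conditional law given its runtime. Hold the job until the same quantile of $\tau$, which by (a) is no earlier. The imitated policy sees exactly the true dynamics. □

**Lemma 6.** *Run BLOCK for $\ell$ slots. Suppose that Lemma 3(b) holds, and that $\tilde q\ge q/2$ and $\eta\le1/2$ throughout. Put $\Xi=\mathbb E\phi(\tau)-\mathbb E\hat\tau$. Let $X$ be the number of real jobs admitted and $\eta_{\max}$ the supremum of $\eta$. Then the expected revenue is at least*

$$V^0-\mathbb E\Big[4DC\ell\,\eta_{\max}+2\sum_{\rm trials}j(\tilde q-q)_++2d(\Xi X+Z)\Big].$$

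*Proof.* Condition on the past, including the runtimes of foreign jobs. Use the filtration that reveals the virtual departures of new jobs but not their real completions. BLOCK is adapted to it. By Dynkin's formula for $V_t(x_t)$, the difference between $V^0$ and the expected virtual revenue is the sum of an error within slots and an error at slot boundaries.

*Within slots.* Let $q'=q$ for a real offer and $q'=\tilde q$ for a simulated one. By (5), the error accrues at rate $r\sum_jj[H_j-(p-\kappa_j)q']$. By (6),

$$H_j-(p-\kappa_j)q'=\eta(\tilde q+q_0)+(p-\kappa_j)(\tilde q-q').$$

Here $\eta\ge0$, since estimates only decrease. If $p\ge\kappa_j$, the last term is at most $(\tilde q-q')_+$. If $p<\kappa_j$, it is at most $(\kappa_j-p)\tilde q\le\eta(\tilde q+q_0)$, using $q'\le2\tilde q$ and $H_j\ge0$. In both cases the whole expression is at most $2\eta(q'+q_0)+2(\tilde q-q')_+$.

The expected integral of $r\sum_jj\eta q'$ is the expected sum of $j\eta$ over virtual sales. This is at most $C\ell\,\mathbb E\eta_{\max}$. Also $rq_0=C$. This gives the first two error terms.

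*At boundaries.* Let $h_u$ and $\hat h_u$ be the hazards of $\phi(\tau)$ and $\hat\tau$. Let $\hat m_u$ be the model's expected number of remaining slots at the start of a job's $u$-th slot, so $\hat m_u=1+(1-\hat h_u)\hat m_{u+1}$.

Change the hazards of the real jobs one at a time. By Lemma 4, a job of age $u$ costs at most $2d(\hat h_u-h_u)\hat m_{u+1}$. These bounds are nonnegative. Over the life of a job they telescope:

$$\sum_{u\ge1}\mathbb P(\phi(\tau)\ge u)(\hat h_u-h_u)\hat m_{u+1}=\mathbb E\phi(\tau)-\hat m_1=\Xi.$$

Finally, Lemma 4 bounds the difference between virtual and real revenue by $2dZ$. □

### (2) Loss over all blocks

**Lemma 7.** *In Algorithm 1, w.h.p., $\eta\le c\Delta$ throughout. If there are $B$ blocks, their values of $\eta_{\max}$ sum to $\tilde O(B^{1/3}\Delta^{2/3})$.*

*Proof.* Fix $j$ and put $\theta(q)=q/(q+q_0)$. For the estimates at time $t$, define

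$$\Psi_t(z)=\max_p\,(p+z)\theta(\tilde q_{jp}),\qquad f_t(z)=\max\{\Psi_t(z)-z,-1\},$$

where the first maximum includes refusal. Each $f_t$ is convex, nonincreasing and 1-Lipschitz in $z$. It is also nonincreasing in $t$.

*The total decrease is at most $c\Delta$ at every $z$.* It suffices to consider an initial option whose value is at least $\max\{z-1,2\Delta\}$. Then $p^-+z\ge0$. Let $\bar\theta$ and $\underline\theta$ correspond to the bounds (3) at $p^-$. We have $(p+z)\bar\theta\ge z-1$, and hence $(p+z)(1-\bar\theta)\le2$. By (3), $\bar\theta-\underline\theta\le c\Delta(1-\bar\theta)$. The option $p^-$ always has value at least $(p^-+z)\underline\theta$. This is within $c\Delta$ of $(p+z)\bar\theta$, as required.

*The quantity $\eta$ is a decrease of $f$.* If $H_j=0$, then $\eta=0$. Otherwise $z=H_j/q_0-\kappa_j$ lies in $[-1,n]$, and (6) reads $\eta=H_j/q_0-\Psi_t(z)$. At the start $t'$ of the block, (5) gives $\Psi_{t'}(z)=H_j/q_0$, so $f_{t'}(z)=\kappa_j\ge0$. The truncation at $-1$ is therefore inactive at time $t$, and $\eta=f_{t'}(z)-f_t(z)\le c\Delta$.

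*Large decreases are few.* Cover $[-1,n]$ by $[-1,1]$ and $O(\log n)$ intervals $[2^i,2^{i+1}]$. On $z\ge0$ we have $|f_t|\le1$, so slopes on the $i$-th interval are at most $2^{1-i}$ in absolute value. After rescaling $z$, each interval has length at most 2 and slopes at most 2 in absolute value.

For a convex $f$, put $\tilde f(y)=\inf_z\{f(z)+(y-z)^2/2\}$. Suppose that $f\ge g$, that $f(z_0)-g(z_0)=\eta$, and that $f$ has slope $\sigma$ at $z_0$. Then

$$\tilde f(y)\ge f(z_0)+\sigma(y-z_0)-\sigma^2/2,\qquad\tilde g(y)\le g(z_0)+(y-z_0)^2/2.$$

So $\tilde f(y)-\tilde g(y)\ge(\eta-(y-z_0-\sigma)^2/2)_+$. The integral of $\tilde f-\tilde g$ over a fixed interval of length 8 is thus at least $\eta^{3/2}$.

These integrals telescope over the blocks, and their sum is at most $8c\Delta$. Summing over intervals and demands gives $\sum\eta_{\max}^{3/2}=\tilde O(\Delta)$. Hölder's inequality finishes the proof. □

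**Lemma 8.** *Algorithm 1 satisfies*

$$\mathrm{Reg}^{\rm dyn}\le c\epsilon S+\tilde O\Big(S^{1-\beta}+SL^{1-a}+(CL)^{2/3}S^{1/5}+CL\,\mathrm{err}(S^{3/5})\Big).$$

*Proof.* By subadditivity, we may compare the exploration phase and each block separately with an optimal policy started empty.

*Exploration.* This phase admits $\tilde O(S^{3/5})$ jobs. It sees $\tilde O(S^{3/5}(1+1/q_0))$ users while $d$ instances are free. The benchmark earns at most $\min\{C,dr\}$ per slot, so that time costs $\tilde O(S^{3/5})$.

At any other time, at least $C/(2d)$ jobs are running. The expected number of slots containing such a time is $\tilde O(S^{3/5}/C)$. Exploration therefore costs $C+\tilde O(S^{3/5})$. This also covers its jobs when they are foreign later.

*Optimism.* On the event (3), the clipping in step 3 moves an index towards $q$ or leaves it unchanged. Lemma 2 therefore applies to $\tilde q$. In particular, $\tilde q\ge q/2$ w.h.p.

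Given the exploration phase, the sales $x_{jp}$ of the benchmark are deterministic, and $\sum jx_{jp}\le C\ell$ in a block of length $\ell$. Lemmas 2 and 5 give $\mathbb EV^0\ge\mathrm{OPT}(\ell)-c\epsilon C\ell$.

*Execution.* We sum the errors in Lemma 6 over at most $2T/L$ blocks.

- By Lemma 7, the first term totals $\tilde O(CL(T/L)^{1/3}\Delta^{2/3})=\tilde O((CL)^{2/3}S^{1/5})$.
- The second totals at most $2\,\mathrm{Bon}$.
- By (7), foreign jobs cost $\tilde O(SL^{1-a})$.
- In a block that at most doubles the number of admitted jobs, job number $i$ costs $\tilde O(\mathrm{err}(i/2))$. We sum these costs by (4). There are at most $\log_2S$ other blocks, and each costs $\tilde O(CL\,\mathrm{err}(S^{3/5}))$.

Add the loss in Lemma 1, and note that $\beta\le2/5$ and $C\le CT^{2-a}\le SL^{1-a}$. □

**Theorem 1 (Regret against the dynamic optimum).** *In the model of Section III, with $1<a\le2$, Algorithm 1 with $L=\lceil T^{1/a}\rceil$ satisfies*

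$$\mathrm{Reg}^{\rm dyn}\le cD^{1/3}(CT)^{2/3}+\tilde O\big(CT^{1/a}+(CT)^{1-\beta}\big).$$

*Proof.* Apply Lemma 8. We have $SL^{1-a}\le CT^{1/a}$ and $(CL)^{2/3}S^{1/5}\le CL+S^{3/5}$. □

### (3) Large capacity

Let $a=2$. Let $O_p(\ell)$ be the optimal revenue in $\ell$ slots, from empty, among policies that quote $p$ or refuse. It is subadditive, so $g_p=\lim O_p(\ell)/\ell=\inf O_p(\ell)/\ell$ exists. Repeating an $\ell$-slot policy, and using Lemma 4 and (7), gives

$$g_p\ell\le O_p(\ell)\le g_p\ell+O(C).\tag8$$

Put $\lambda(p)=r\sum_jjq_{jp}$ and $\Lambda=C/\mathbb E\tau$. Clearly $g_p\le p\lambda(p)$. Counting occupied instance-slots and using (7) gives $g_p\le p\Lambda$. By Lemma 3(a), $C/M\le\Lambda\le\Lambda_t\le C$.

**Lemma 9.** *If $a=2$ and $C>S^{0.35}$, Algorithm 2 has $\mathrm{Reg}^{\rm st}\le c\epsilon S+\tilde O(S^{0.66}+C)$.*

*Proof.* Let $p^*$ maximize $g_p$ over $\mathcal P$. Round the best fixed price down and thin its sales. By Lemma 1 and (8), the benchmark is at most $g_{p^*}T+\epsilon S+O(C)+\tilde O(\sqrt S)$.

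*Certified prices.* We have $\mathrm{err}(N_1)\le2\delta$. By Lemma 5, the model of a certified price has $V^0\ge O_p(\ell)$ for every horizon $\ell$. With frozen estimates, $\eta=0$. So by (3) and Lemma 6, BLOCK earns at least $V^0-\tilde O(\delta S)-2d\,\mathbb EZ$. Applying this on an empty platform and using (8) gives

$$g_p\le W(p)\le g_p+O(C/T)+\tilde O(\delta C).\tag9$$

The hidden factors here do not depend on $\Gamma'$. We choose $\Gamma'$ so that these $\tilde O(\delta)$ terms are at most $\epsilon$.

Let $\bar\zeta$ be the average of the $\zeta_{jp^*}$ with weights $jq_{jp^*}$. Then $\mathbb E\bar\zeta\le c\epsilon$, and at all times

$$\max_pU_t(p)\ge U_t(p^*)\ge g_{p^*}-C\bar\zeta.\tag{10}$$

The final block starts at one of at most $\delta T$ fixed times. Summing (7) over all of them gives $\mathbb EZ=O(\delta S)$. By (9) and (10), the final block loses at most $c\epsilon S+O(C)$ relative to the rate $g_{p^*}$.

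*The loop.* Call a time *blocked* if fewer than $d$ instances are free. Call it *throttled* if $\lambda_t(p)>(1-\gamma)\Lambda_t$. Then

$$U_t(p)\le p\nu_t+\gamma\Lambda_t\mathbb 1\{\text{throttled}\}.$$

At unblocked times, volume is sold at rate $\nu_t'=r\sum_j\alpha_jjq_{jp}$, and $\mathbb E\int(\nu_t-\nu'_t)_+dt\le\mathrm{Bon}$ over those times. In view of (10), it remains to bound

$$R_1=\mathbb E\int_{\rm blocked}\nu_t\,dt,\qquad R_2=\mathbb E\int_{\rm throttled,\ unblocked}\gamma\Lambda_t\,dt.$$

The throttling loss at blocked times is at most $R_1$.

We use the following fact. Suppose that requests of demand at most $d$, with fresh runtimes, arrive at a predictable volume rate of at most $(1-\gamma/2)\Lambda$. Let $Y_t$ be the volume of those whose runtimes cover slot $t$. Reveal runtimes on arrival. Then $Y_t$ is the final value of a jump process with jumps at most $d$ and compensator at most $(1-\gamma/2)C$. Bernstein's martingale inequality and $\gamma^2C\ge\Gamma'^2$ give

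$$\mathbb E\big[Y_t\mathbb 1\{Y_t>C-d\}\big]\le1/S.\tag{11}$$

*Bound on $R_1$.* For the analysis, add fictitious unit requests at rate $\nu_t$ during blocked times. W.h.p. every $\zeta$ is at most $\gamma/4$. Real sales and fictitious requests together then have volume rate at most $(1-\gamma/2)\Lambda_t$.

Mark each of them with probability $1-\Lambda/\Lambda_t$. The unmarked ones satisfy (11). If $Y_t\le C-d$, then at every blocked time in slot $t$, the unmarked fictitious volume so far in that slot is at most the marked real volume present.

A real job admitted in a slot that began with $i$ admitted jobs is marked with probability $\tilde O(\mathrm{err}(i))$. At most $C$ jobs are admitted per slot. By (4), marked real jobs use $\tilde O(S^{3/5}+C)$ instance-slots in expectation. Each fictitious request is unmarked with probability at least $1/M$. Thus $R_1=\tilde O(S^{3/5}+C)$.

*Bound on $R_2$.* At throttled times, $\gamma\Lambda_t\le2\gamma\nu_t$. The time before readiness and the final wait therefore contribute at most

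$$O(\gamma)(N_1+C/\delta)+\mathrm{Bon}\le\mathrm{Bon}+\tilde O\big(S^{0.66}+C+\sqrt C\,S^{1/3}\big).$$

By AM–GM, the last term, with its hidden factor, is at most $S^{2/3}+\tilde O(C)$.

At all remaining times, $\Lambda_t\le(1+\gamma)\Lambda$ and the chosen price is uncertified. If $\lambda(p)<(1-3\gamma)\Lambda$, throttling implies $\nu_t-\nu'_t\ge2\gamma\Lambda_t$. Such times contribute at most $\mathrm{Bon}$.

Otherwise, let $p_c\ge p$ be the largest grid price with $\lambda(p_c)\ge(1-3\gamma)\Lambda$. Thinning its demand to that rate and applying (11) gives $g_{p_c}\ge p_c(1-O(\gamma))\Lambda$. By (9) and Lemma 2,

$$p\Lambda_t\ge U_t(p)\ge U_t(p_c)\ge p_c(1-O(\gamma))\Lambda.$$

Hence $p$ lies in a fixed window $[p_c-O(\gamma),p_c]$, which contains $O(\gamma/\epsilon)$ grid prices.

Some arm $(j,p)$ is still uncalibrated. Throttling gives $y\ge C/(2dM)$, so $r\alpha_j(I_{jp}+q_0)=\Omega(C)$. Throttling also requires $rD\ge C/(2M)$, so $q_0=O(1)$.

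It follows that $C$ times the expected duration of these times is at most $O(1)$ times the expected sum of $I+q_0$ over all trials of uncalibrated arms in the window. By the definition of calibration, that sum is at most $\mathrm{Bon}+\tilde O(\delta^{-2}\gamma/\epsilon)$. The contribution to $R_2$ is therefore at most

$$\mathrm{Bon}+\tilde O(\gamma^2S)=\mathrm{Bon}+\tilde O(T+S^{1/3}).$$

Since $T\le S^{0.65}$, the lemma follows. □

**Theorem 2 (Regret at every capacity).** *In the model of Section III, with $\mathbb E\tau^2\le M$, for all $n,C,T$ there is a mechanism with*

$$\mathrm{Reg}^{\rm st}\le cD^{1/3}(CT)^{2/3}+\tilde O\big((CT)^{0.66}+C\big).$$

*If $C\le(CT)^{0.35}$, the same bound holds for $\mathrm{Reg}^{\rm dyn}$.*

*Proof.* For $C>S^{0.35}$, use Lemma 9. Otherwise use Lemma 8 with $L=\lceil S^{0.34}\rceil$. Then $S/L\le S^{0.66}$, $CL\le2S^{0.69}$ and $\mathrm{err}(S^{3/5})\le2S^{-0.24}$. Every lower-order term is $\tilde O(S^{0.66})$. □

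## VI. LOWER BOUNDS

Each statement below holds for every mechanism, on some instance with $n$ polynomial in $S$. The constant $c_1>0$ is absolute.

**Theorem 3.**

*(i) Suppose that $C\ge cd\log S$ and $S\ge cD$. Even with $\tau\equiv1$, there are instances with $\mathrm{Reg}^{\rm dyn}\ge c_1D^{1/3}S^{2/3}$ and instances with $\mathrm{Reg}^{\rm st}\ge c_1d^{1/3}S^{2/3}$.*

*(ii) Fix $1<a<2$, let $C=T^{o(1)}$, and let $T$ be large. With unit demands and $\mathbb E\tau^a\le3$, there is an instance with $\mathrm{Reg}^{\rm dyn}\ge c_1S^{1/a}/\sqrt C$.*

*(iii) Let $1\le a\le2$ and let $4$ divide $T$. With unit demands, $n\le S$ and $\mathbb E\tau^a\le2$, there is an instance with $\mathrm{Reg}^{\rm st}\ge c_1CT^{3-2a}-cT\sqrt C$.*

*Proof of (i).* We use the lower bound of [2]. For every large $N$ there is a prior on value distributions on $[0,1]$ under which any pricing strategy for $N$ i.i.d. buyers with unlimited supply has expected regret $\Omega(N^{2/3})$, relative to the price with the best expected revenue.

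Take $n_0=\lfloor S/(4D)\rfloor$ and $n=|\mathcal J|n_0$, with demands uniform on $\mathcal J$. For each demand independently, draw the law of the budget per instance from the prior for $N=\lfloor n_0/2\rfloor$. Each demand occurs at least $N$ times with probability at least $1/2$. Relative to the best price for each demand with unlimited supply, the mechanism thus loses $\Omega(Dn_0^{2/3})$.

The mean volume requested in a slot is at most $C/4$. By Chernoff's bound, the capacity limit costs the benchmark at most 1. For the static bound, use the single demand $d$. □

*Proof of (ii).* Put $\ell=\lfloor S^{1/a}\rfloor$, $\pi=1/(2S)$, $\theta=\pi\ell$ and $p=\theta/8$. Take $n=2TS^3$. *High* users have budget 1 and probability $C/r$. All others are *low* users, with budget $p$.

In instance 0, $\tau\equiv1$. In instance 1, $\tau=\ell+1$ with probability $\pi$, and otherwise $\tau=1$. By Lemma 1, the revenue inequalities below may be derived for Poisson arrivals, with error $C+\tilde O(\sqrt S)$.

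Let $N\sim\mathrm{Poisson}(C)$, $\mu=\mathbb E\min\{N,C\}$ and $w=\mathbb P(N\ge C)\ge1/2$. Then $C-\mu=\Omega(\sqrt C)$. Let $A$ and $B$ count the mechanism's sales to high and low users. Its revenue is at most $A+pB$.

In instance 0, the benchmark quotes 1 until the last $1/S$ of each slot, and then quotes $p$. It earns $T\mu+pT(C-\mu)-O(1)$. As $\mathbb E_0A\le T\mu$, the regret is at least $p(T(C-\mu)-\mathbb E_0B)-O(1)$.

In instance 1, let $X_t$ count the jobs carried into slot $t$. Given $X_t$, the expected number of high sales in that slot is at most $\mu-wX_t$. Also $\mathbb E\sum_tX_t\ge\theta(\mathbb E_1A+\mathbb E_1B-C\ell)$. Therefore

$$(1+w\theta)\mathbb E_1A\le T\mu-w\theta\,\mathbb E_1B+\theta C\ell.$$

The fixed price 1 sells at least $\mu-wX_t-X_t(X_t-1)$ in conditional expectation. For this policy, $X_t$ is dominated by $\mathrm{Binomial}(C\ell,\pi)$, and $\mathbb E\sum_tX_t$ is at most $\theta$ times its expected sales $A^*$. So $(1+w\theta)A^*\ge T\mu-T(C\theta)^2$. The regret is therefore at least $p\,\mathbb E_1B-\theta C\ell-T(C\theta)^2$.

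With probability at least $1/2$, the first $S$ runtimes in instance 1 all equal 1. Hence $\mathbb E_1B\ge\mathbb E_0B/2$. The first regret plus twice the second is at least $pT(C-\mu)=\Omega(S^{1/a}/\sqrt C)$, less the error terms. These are at most $T^{\max\{1/2,\,2/a-1\}+o(1)}$, which is of smaller order. □

*Proof of (iii).* We may assume that the claimed bound is positive. Put

$$\ell=T/4,\quad\theta=T^{1-a}/4,\quad\pi=\theta/\ell,\quad\sigma=\theta/4,$$
$$n=\lfloor S/(1+\theta)\rfloor,\quad x_L=n/T,\quad x_H=C/(1+3\theta).$$

Then $x_L-x_H\ge\theta C/2$. Define $R(x)=\min\{x,\,x_H+\sigma(x-x_H)\}$. A user has budget 1 with probability $x_H/x_L$, and otherwise has budget $p=R(x_L)/x_L$.

A job is long with probability $\pi$, and otherwise takes one slot. Long jobs take $\ell+1$ slots in instance 0 and $T$ slots in instance 1.

Let $x_t\le x_L$ be the expected number of sales in slot $t$, and $y_t=\sum_{s\le t}x_s$. By concavity, the expected revenue in slot $t$ is at most $R(x_t)$. The mechanism has the same $x_1,\dots,x_\ell$ in both instances, because it cannot yet distinguish them.

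In instance 0, the number of users whose runtimes would cover a given slot is binomial with mean at most $C$. The fixed price $p$ therefore earns $TR(x_L)-O(T\sqrt C)$. The regret is at least

$$\sigma\sum_{t\le\ell}(x_L-x_t)-O(T\sqrt C).$$

In instance 1, capacity forces $x_t\le C-\pi y_{t-1}$. Iterating gives $y_T-y_{3\ell}\le\omega(C/\pi-y_{3\ell})$, where $\omega=1-(1-\pi)^\ell\in[\theta/2,\theta]$. The mechanism's revenue is thus at most

$$\frac{\omega C}\pi+\sum_{t\le3\ell}\big(R(x_t)-\omega x_t\big)\le\Phi-\sigma\sum_{t\le\ell}(x_t-x_H)_+,$$

where $\Phi=\omega C/\pi+3\ell(1-\omega)x_H$.

Now consider the fixed price 1. For $t\le3\ell+1$, the number $X_t$ of jobs carried into slot $t$ is bounded by a binomial variable of mean at most $3\theta x_H=C-x_H$. Each of the first $3\ell$ slots therefore has $x_H-O(\sqrt C)$ expected sales. It follows that $\mathbb E|X_{3\ell+1}-(C-x_H)|=O(\sqrt C)$.

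Since $X_t$ never decreases, every later slot has at least $C-\pi y_{t-1}-O(\sqrt C)$ expected sales. The same recursion shows that price 1 earns at least $\Phi-O(T\sqrt C)$.

The two regrets sum to at least $\sigma\ell(x_L-x_H)-O(T\sqrt C)$, and $\sigma\ell(x_L-x_H)=\Omega(CT^{3-2a})$. □

Take $C=T^2$ and $a<3/2$ in (iii). The instances satisfy both conditions of [1, Theorem 2], and (1) is $\tilde O(T^2)$. Yet the regret is $\Omega(T^{5-2a})$. So (1) cannot hold with a constant independent of the runtime law. Taking $T=4$ in (iii) shows that an additive term of order $C$ cannot be dropped from Theorem 2.

## VII. CONCLUSION

Suppose that demands are bounded, arrival times are observable, and $n$ is polynomial in $CT$. With a bounded second moment, the minimax regret against a fixed price is $\Theta((CT)^{2/3})$ for $cd\log S\le C\le T^{2-\Omega(1)}$. With unit demands, $M\ge3$, and polylogarithmic $C\ge c\log S$, the minimax regret against the dynamic optimum is $\tilde\Theta(T^{\max\{2/3,1/a\}})$ for every $1<a\le2$.

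We have not determined the rate for $a<2$ at large capacity, or against the dynamic optimum at large capacity. Attaining our bounds in polynomial time also remains open.
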